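# Error Estimates of Residual Minimization on Random Cells using Neural Networks with Unrestricted Hidden Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for discrete residual minimization require that the networks do not vary rapidly between the collocation points. We show that this requirement disappears when the points are replaced by random two-dimensional parallelograms, whatever the dimension of the domain. For elliptic, parabolic and advection-reaction problems, the resulting loss controls the error of all networks with bounded output, and its minimizers converge without any bound on the hidden weights. More generally, for an equation of order $m$ and networks that resolve the length $1/\Lambda$, the required number of $k$-dimensional cells is $\Lambda^{m-k}$, up to logarithms and the entropy of the class. The exponent is sharp for every $0\le k\le m$.

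## 1. Introduction

Physics-informed neural networks (PINNs) solve a partial differential equation (PDE) by minimizing its squared residual at finitely many points (Raissi et al., 2019). Shin, Zhang and Karniadakis (2023) reduced the convergence of this method to three hypotheses: stability, existence, and *compatibility* of the networks with the discrete loss. They singled out the third as the essential one and left its verification for deep networks open.

Compatibility cannot simply be dropped. Consider $\Delta u=0$ with boundary data $x_1^2$. A staircase of steep neurons approximates $x_1^2$ and has negligible Laplacian at every collocation point. Its loss is small, although $x_1^2$ is not harmonic. For this reason the available estimates either assume control of the derivatives of the network or contain a power of $(nW)^L$, where $L$ is the depth, $n$ the width and $W$ the size of the weights.

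We show that the obstruction lies in the dimension of the sets on which the residual is sampled. We replace each point by a random $k$-dimensional parallelepiped, called a *cell*, and average the squared residual over it. The case $k=0$ is the usual PINN. The expected loss is the same for all $k$.

The paper has three main results. *First*, for $k=2$ and equations of order at most two in any dimension $d$, the contribution of each cell may be clipped at a fixed level without destroying stability (Theorem 3.3). *Second*, with $M$ parallelograms and with high probability, all tanh networks $v$ with $P$ parameters and bounded output satisfy
$$\|v-u^*\|_{L^2}^2\lesssim \text{training loss of } v+\frac{PL\log (nWM)}{M}$$
(Theorem 4.2). For the Poisson equation on convex domains the constants are polynomial in $d$. Convergence also holds when $W=\infty$, so no compatibility hypothesis remains (Theorem 4.5). *Third*, we determine the effect of $k$ for equations of any order and type (Theorem 5.2) and give matching counterexamples (Example 5.3 and Theorem 5.4). For the Laplace equation and networks with $|\partial^\alpha v|\le\Lambda^{|\alpha|}$, the outcome is as follows.

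| Collocation sets | Number needed, up to logarithms and the entropy of the class |
|---|---|
| points | $\Lambda^2$ |
| segments | $\Lambda$ |
| parallelograms | $1$ |

### 1.1 Assumptions

The $L^2$ error estimates use three assumptions: (a) (*existence*) the solution is a limit of uniformly bounded smooth approximate solutions; (b) (*stability*) the energy estimate of the problem admits a cutoff function; (c) (*bounded output*) the networks satisfy $|v|\le G$. The first two concern only the PDE and are discussed in Appendix B. The third involves only the last layer of a tanh network, and it cannot be removed (Remark 3.4).

### 1.2 Limitations and remarks

We count cells, not evaluations of the network. The integrals over the cells are taken to be exact. They are two-dimensional for every $d$, and in some cases their cost does not depend on the weights (Remark 4.6), but we prove no cost bound for deep networks. We do not analyze training. For general equations of order $m$ we estimate only the weak residual in the interior.

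The closest work is Section 4 of Shin et al. (2023), which assumes either a discrete norm relation, or a residual bound on the whole domain together with decaying Rademacher complexity. Compatibility has been obtained from weight bounds (De Ryck and Mishra, 2022; Jiao et al., 2022), regularization (Shin et al., 2020; Doumèche et al., 2023), compactness (Mukherjee et al., 2026), and restriction to stable admissible classes (Ling et al., 2026). Failures of unrestricted discrete losses appear in Shin et al. (2023), Doumèche et al. (2023) and Langer (2026). Variational PINNs (Kharazmi et al., 2021) and network-adapted quadratures (Magueresse and Badia, 2024) integrate over $d$-dimensional elements. We know of no earlier analysis of the intermediate dimensions.

Several tools are borrowed. The Fourier computation in Lemma 3.1 is that of velocity averaging (Golse et al., 1988). It is closely related to the bound of Mattila (1990) on projections in terms of capacity. Cutoffs for bounded solutions come from the theory of removable singularities (Harvey and Polking, 1970). Bounding a nonnegative empirical loss from below without concentration is in the spirit of Mendelson (2015). Appendix A builds a Faraday cage (see Chapman et al., 2015), and Appendix B localizes Fichera's energy estimate (see Oleinik and Radkevich, 1973).

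## 2. Mathematical Setup and Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, in which one coordinate may be time. Let $\sigma$ be a probability measure on $\Gamma\subset\partial\Omega$. We write
$$\langle\varphi\rangle=\frac1{|\Omega|}\int_\Omega\varphi,\qquad \|\varphi\|^2=\langle\varphi^2\rangle,\qquad \|\varphi\|_\Gamma^2=\int_\Gamma\varphi^2\,d\sigma .$$
Smooth functions on $\overline\Omega$ are restrictions of smooth functions on $\mathbb R^d$. The problem is
$$Au=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma, \tag{2.1}$$
where $f,g$ are square integrable Borel functions and $A=\sum_{|\alpha|\le m}a_\alpha\partial^\alpha$ has bounded coefficients. Until Section 5, $m\in\{1,2\}$.

### 2.1 Bounded solutions and localized norm relations

We use the notion of solution of Shin et al. (2023), with a uniform bound added.

**Assumption 2.1 (Existence).** There are $G\ge1$, a function $u^*$, and $u_j\in C^2(\overline\Omega)$ with $\max|u_j|<G$, such that
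$$\|u_j-u^*\|+\|Au_j-f\|+\|u_j-g\|_\Gamma\to0.$$

**Assumption 2.2 (Localized norm relation).** There is $K\ge1$ such that, for all $e\in C^2(\overline\Omega)$ and all smooth $\eta:\mathbb R^d\to[0,1]$,
$$\langle\eta^2e^2\rangle\le 2K\langle\eta^2|e||Ae|\rangle+2K\big\langle e^2\big(\eta|\nabla\eta|+(m-1)|\nabla\eta|^2\big)\big\rangle+K\|e\|_\Gamma^2 .$$

The choice $\eta=1$ gives the usual $L^2$ stability. For a smooth $v$ with $|v|\le G$, we write $e=v-u^*$ and $r=Av-f$, so that $|e|\le2G$. Applying Assumption 2.2 to $v-u_j$ and letting $j\to\infty$ gives
$$\langle\eta^2e^2\rangle\le 2K\langle\eta^2|e||r|\rangle+2K\big\langle e^2\big(\eta|\nabla\eta|+(m-1)|\nabla\eta|^2\big)\big\rangle+K\|v-g\|_\Gamma^2 . \tag{2.2}$$
By mollification, (2.2) also holds when $0\le\eta\le1$ and $1-\eta\in H^1(\mathbb R^d)$.

### 2.2 Loss functionals on random cells

Fix an integer $k\ge0$ and a length $0<\ell\le1$. Let $\Omega'$ be a bounded open set that contains $y+z$ whenever $y\in\Omega$ and $|z|\le k\ell$. Put
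$$\gamma=|\Omega'|/|\Omega|,\qquad D=4\sqrt d/\ell .$$

A *random $k$-cell* is a pair $S=(x,\Xi)$. The point $x$ is uniform in $\Omega'$, the columns $\xi_1,\dots,\xi_k$ of $\Xi$ are uniform in the ball $\{|\xi|\le\ell\}$, and all are independent. For $\varphi\ge0$ on $\Omega$, extended by zero, define
$$S[\varphi]=\gamma\int_{[0,1]^k}\varphi(x+\Xi s)\,ds .$$
The substitution $y=x+\Xi s$ shows that $\mathbb E\,S[\varphi]=\langle\varphi\rangle$.

Take independent cells $S_1,\dots,S_M$ and independent points $y_1,\dots,y_M$ with law $\sigma$. The continuous and discrete losses of residual minimization (RM) are
$$\mathcal J(v)=\|Av-f\|^2+\|v-g\|^2_\Gamma,$$
$$\mathcal J_k^M(v)=\frac1M\sum_{i=1}^MS_i\big[(Av-f)^2\big]+\frac1M\sum_{i=1}^M\big(v(y_i)-g(y_i)\big)^2 .$$
Then $\mathbb E\,\mathcal J_k^M(v)=\mathcal J(v)$. For $k=0$ and $\Omega'=\Omega$, the discrete loss is the PINN loss. An *$\epsilon$-minimizer* over a class is a measurably chosen element whose discrete loss exceeds the infimum by at most $\epsilon$.

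### 2.3 Feed-forward neural networks

A *class* is a set $\mathfrak N$ of smooth functions with $|v|\le G$ on $\overline\Omega$. Its *entropy* $H$ is the least value of $\log\#\mathfrak N'$ over subsets $\mathfrak N'\subset\mathfrak N$ such that every $v\in\mathfrak N$ has a $v'\in\mathfrak N'$ with
$$\sup|v-v'|\le M^{-1/2},\qquad \sup|Av-Av'|\le M^{-1/2}. \tag{2.3}$$
A model of any architecture that is stored in $b$ bits has $H\le b$. The class has *resolution* $\Lambda\ge3$ if $|\partial^\alpha v|\le\Lambda^{|\alpha|}$ on $\overline\Omega$ for all $v\in\mathfrak N$ and $1\le|\alpha|\le m$.

Let $\mathfrak N(L,n,W)$ consist of the tanh networks with $L$ hidden layers of width $n\ge d$ and hidden parameters bounded by $W\in[1,\infty]$, whose output weights and output bias have absolute values summing to at most $G$. Let $P$ be the number of parameters.

**Lemma 2.3.** Let $W<\infty$ and $\Omega\subset[-R,R]^d$ with $R\ge1$. Put $W_1=8nR\max(W,G)$ and $A_0=1+\sum\sup|a_\alpha|$. Every subset of $\mathfrak N(L,n,W)$ has resolution $mW_1^{L+1}$ and entropy
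$$H\le C_mP\big(L\log W_1+\log(A_0M)\big).$$

*Proof.* Perturb each coordinate of $x$ and each parameter by a complex number of modulus at most $\rho=W_1^{-L-1}$. If the inputs of a layer move by at most $\epsilon\in[\rho,1/W_1]$, its affine outputs move by at most $W_1\epsilon/2\le1/2$. The function tanh is holomorphic and $2$-Lipschitz on $|\mathrm{Im}\,z|\le1/2$. By induction, the network is holomorphic in the perturbation and its output moves by at most $1$.

Cauchy's estimates now bound each derivative of order $j\ge1$, in $x$ and the parameters jointly, by $j!\rho^{-j}$. This gives the resolution. For the entropy, divide the parameter set into cubes of side $\rho^{m+1}/((m+1)!A_0P\sqrt M)$, and select one element from each cube that meets the subset. ∎

## 3. Clipped Residual Minimization

A sample cannot detect a rare set of cells, however large the residual is on them. We therefore have to discard such a set. The next lemma shows that doing so multiplies the squared residual by a weight $1-F$, and that each edge of the cell gives $F$ half a derivative. The Fourier transform is unitary.

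**Lemma 3.1.** Let $\mathfrak B$ be a measurable set of $k$-cells of probability $\delta$. There is $F:\mathbb R^d\to[0,1]$ such that
$$\mathbb E\big[\mathbf 1_{S\notin\mathfrak B}\,S[\varphi]\big]=\langle(1-F)\varphi\rangle\quad\text{for all }\varphi\ge0, \tag{3.1}$$
$$\int F^2\le|\Omega'|\delta,\qquad \int|\omega|^k|\widehat F(\omega)|^2\,d\omega\le D^k|\Omega'|\delta. \tag{3.2}$$

*Proof.* Let $\beta_\Xi(x)=\mathbf 1_{\mathfrak B}(x,\Xi)$, extended by zero outside $\Omega'$, and set
$$F(y)=\mathbb E_\Xi\int_{[0,1]^k}\beta_\Xi(y-\Xi s)\,ds .$$
If $y\in\Omega$, then $y-\Xi s\in\Omega'$. Hence the substitution $y=x+\Xi s$ proves (3.1). Also $\int F^2\le\int F=|\Omega'|\delta$.

Let $\mu(t)=\int_0^1e^{-ist}ds$, so that $\int_{\mathbb R}|\mu|^2=2\pi$. We have $\widehat F(\omega)=\mathbb E_\Xi[\widehat\beta_\Xi(\omega)\prod_i\mu(\xi_i\cdot\omega)]$. By the Cauchy–Schwarz inequality and independence,
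$$|\widehat F(\omega)|^2\le\mathbb E_\Xi|\widehat\beta_\Xi(\omega)|^2\cdot\big(\mathbb E|\mu(\xi_1\cdot\omega)|^2\big)^k .$$
The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt{(d+1)/(2\pi)}$. The density of $\xi_1\cdot\omega$ is at most this ratio divided by $\ell|\omega|$. Therefore
$$\mathbb E|\mu(\xi_1\cdot\omega)|^2\le\frac{\sqrt{2\pi(d+1)}}{\ell|\omega|}\le\frac D{|\omega|}.$$
Finally, $\mathbb E_\Xi\int|\widehat\beta_\Xi|^2=|\Omega'|\delta$ by Plancherel's theorem. ∎

For $k=2$ the weight has one full derivative, so it is an admissible cutoff in (2.2). Put
$$T_0=7\gamma G^2D^2 .$$

**Proposition 3.2.** Let Assumptions 2.1 and 2.2 hold and let $k=2$. Let $v$ be smooth with $|v|\le G$, and suppose $|r|\le r_1+r_2$ with $r_1,r_2\ge0$. For every set $\mathfrak B$ of cells of probability $\delta$,
$$\|v-u^*\|^2\le16K^2\Big(\mathbb E\big[\mathbf 1_{S\notin\mathfrak B}\,S[r_1^2+Gr_2]\big]+T_0\delta+\|v-g\|_\Gamma^2\Big).$$

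*Proof.* Take $F$ from Lemma 3.1 and let $\eta=1-F$. By (3.2), $\langle F^2\rangle\le\gamma\delta$ and $\langle|\nabla\eta|^2\rangle\le\gamma D^2\delta$. In (2.2) use
$$2K\eta^2|e|r_1\le\tfrac14\eta^2e^2+4K^2\eta^2r_1^2,\qquad 2Ke^2\eta|\nabla\eta|\le\tfrac14\eta^2e^2+4K^2e^2|\nabla\eta|^2 .$$
Since $|e|\le2G$ and $\eta^2\le\eta$, we obtain
$$\langle\eta^2e^2\rangle\le8K^2\langle\eta r_1^2\rangle+8KG\langle\eta r_2\rangle+48K^2G^2\gamma D^2\delta+2K\|v-g\|_\Gamma^2 .$$
Moreover,
$$\|e\|^2\le2\langle\eta^2e^2\rangle+2\langle F^2e^2\rangle\le2\langle\eta^2e^2\rangle+8G^2\gamma\delta.$$
These two bounds and (3.1) give the claim. ∎

**Theorem 3.3 (Error estimate for clipped RM).** Let Assumptions 2.1 and 2.2 hold and let $k=2$. Every smooth $v$ with $|v|\le G$ satisfies
$$\|v-u^*\|^2\le16K^2\Big(\mathbb E\min\big\{S[(Av-f)^2],\,T_0\big\}+\|v-g\|_\Gamma^2\Big).$$

*Proof.* Apply Proposition 3.2 with $r_1=|r|$, $r_2=0$ and $\mathfrak B=\{S:S[r^2]>T_0\}$. ∎

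The error is thus controlled by the means of bounded random variables, and their bounds involve no derivative of $v$.

**Remark 3.4.** The dependence on $G$ is necessary. Let $d\ge3$, $0\in\Omega$, $A=-\Delta$, $f=0$ and $g=|x|^{2-d}$ on $\partial\Omega$. Let $v$ be smooth and equal to $|x|^{2-d}$ for $|x|\ge\epsilon$. A parallelogram meets the support of its residual with probability $O(\epsilon^{d-2})$. At any fixed clipping level the loss tends to zero with $\epsilon$, while the error does not.

## 4. The Effect of Sampling the Cells

In this section $k=2$. We first give a quantitative estimate, and then remove the bound on the hidden weights.

### 4.1 Using metric entropy

**Lemma 4.1.** Let $Y_1,\dots,Y_M$ be i.i.d. with values in $[0,T]$. With probability at least $1-e^{-t}$,
$$\mathbb EY_1\le\frac2M\sum_iY_i+\frac{2Tt}M .$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp(-\sum_iY_i/T)\le\exp(-M\,\mathbb EY_1/(2T))$. Apply Markov's inequality. ∎

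**Theorem 4.2 (Error estimates for discrete RM on parallelograms).** Let Assumptions 2.1 and 2.2 hold, and let $\mathfrak N$ be a class of entropy $H$. For $t>0$, with probability at least $1-2e^{-t}$, all $v\in\mathfrak N$ satisfy the *a posteriori* estimate
$$\|v-u^*\|^2\le128K^2\Big(\mathcal J_2^M(v)+T_0\frac{H+t+1}M\Big). \tag{4.1}$$
Every $\epsilon$-minimizer $u^M$ over $\mathfrak N$ satisfies the *a priori* estimate
$$\mathbb E\|u^M-u^*\|^2\le128K^2\Big(\inf_{w\in\mathfrak N}\mathcal J(w)+\epsilon+T_0\frac{H+3}M\Big). \tag{4.2}$$

*Proof.* For each $v'\in\mathfrak N'$, apply Lemma 4.1 with $H+t$ in place of $t$ to the variables $\min\{S_i[(Av'-f)^2],T_0\}$ and to $(v'(y_i)-g(y_i))^2\le4G^2$. By a union bound and Theorem 3.3, with probability at least $1-2e^{-t}$,
$$\|v'-u^*\|^2\le32K^2\Big(\mathcal J_2^M(v')+(T_0+4G^2)\frac{H+t}M\Big)\quad\text{for all }v'\in\mathfrak N'.$$
If $v$ and $v'$ are related by (2.3), then
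$$\|v-u^*\|^2\le2\|v'-u^*\|^2+\frac2M,\qquad\mathcal J_2^M(v')\le2\mathcal J_2^M(v)+\frac{2(\gamma+1)}M .$$
Since $T_0\ge112\gamma G^2$, this proves (4.1).

For a fixed $w\in\mathfrak N$ we have $\mathbb E\mathcal J_2^M(u^M)\le\mathbb E\mathcal J_2^M(w)+\epsilon=\mathcal J(w)+\epsilon$. Integrating the tail bound (4.1) over $t$ gives (4.2). ∎

**Example 4.3 (High dimensions).** Let $A=-\Delta$, and let $\Omega$ be convex and lie between the balls of radii $r_0\le1$ and $R\ge1$ about the origin. Appendix B gives $K=R^2d/r_0$. Take $\ell=r_0/(2d)$ and $\Omega'=(1+1/d)\Omega$, so that $\gamma<3$. For fixed $r_0,R,G$, Lemma 2.3 turns (4.1) into
$$\|v-u^*\|^2\le Cd^2\mathcal J_2^M(v)+Cd^5\,\frac{PL\log(2nWM)+t}M\qquad\text{for all }v\in\mathfrak N(L,n,W).$$
Polynomially many cells therefore suffice, even with polynomial depth and exponentially large weights.

**Remark 4.4 (Certification).** For a trained model $v$ and fresh samples, take $\mathfrak N=\{v\}$ and $H=0$. The proof uses only $\min\{S_i[r^2],T_0\}$. A confidence bound for the error in $d$ dimensions thus follows from upper bounds on $M$ integrals in two variables. A cell on which no upper bound can be verified is simply charged $T_0$.

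### 4.2 Using o-minimality

We now allow arbitrary real hidden weights. Call a set *definable* if it is given by a first-order formula in polynomials, the exponential function, and analytic functions restricted to compact cubes. This structure is o-minimal (van den Dries and Miller, 1994). We use two consequences (van den Dries, 1998, Chapters 3 and 5).

- (O1) For a definable family of subsets of $\mathbb R$, there is $B$ such that every member is a union of at most $B$ intervals and points.
- (O2) A definable family of sets has finite VC dimension.

We also use the uniform law of large numbers, in mean, for bounded VC-subgraph classes and their Lipschitz images. Adding a fixed function or composing with a monotone function preserves the VC-subgraph property (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6).

Integrals of definable functions need not be definable. The proof therefore replaces the event that the cell loss is large by a definable event.

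**Theorem 4.5 (Convergence without compatibility).** Let Assumptions 2.1 and 2.2 hold. Suppose that $\Omega$ is semialgebraic, the $a_\alpha$ are analytic near $\overline\Omega$, and $f$ is bounded. Let $\mathfrak N_n=\mathfrak N(L,n,\infty)$. Then
$$\lim_{M\to\infty}\mathbb E\sup_{v\in\mathfrak N_n}\Big(\|v-u^*\|^2-32K^2\mathcal J_2^M(v)\Big)_+=0. \tag{4.3}$$
If $L\ge2$ and $u_n^M$ is an $\epsilon_M$-minimizer over $\mathfrak N_n$ with $\epsilon_M\to0$, then
$$\lim_{n\to\infty}\limsup_{M\to\infty}\mathbb E\|u^M_n-u^*\|^2=0 .$$

*Proof.* Fix $n$. Below, $o(1)$ denotes a random variable that does not depend on $v$ and tends to zero in mean as $M\to\infty$. Put $T=4\max\{T_0,\sup f^2\}$. For a network $v$ and a cell $S$, let
$$h(s)=(\mathbf 1_\Omega|Av|)(x+\Xi s),\qquad s\in[0,1]^2.$$
For $t,w>0$, let $U_{t,w}$ be the set of $s_1$ for which $\{s_2:h(s_1,s_2)>t\}$ contains an interval of length $w$. Let $\mathfrak B_v$ be the set of cells for which some $U_{t,w}$ contains an interval $I$ with $t^2w|I|>T$. All these sets are definable, jointly in their parameters and the network weights.

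*Step 1: cells in $\mathfrak B_v$.* For such a cell, $\int h^2>T$, and so $S[r^2]\ge T/2-\sup f^2\ge T_0$. The fraction of sampled cells that lie in $\mathfrak B_v$ is therefore at most $\mathcal J_2^M(v)/T_0$. By (O2),
$$T_0\,\mathbb P(\mathfrak B_v)\le\mathcal J_2^M(v)+o(1). \tag{4.4}$$

*Step 2: cells outside $\mathfrak B_v$.* Choose $B$ by (O1), valid for all the sets $\{s_2:h>t\}$ and $U_{t,w}$. If $S\notin\mathfrak B_v$, then $|U_{t,w}|\le BT/(t^2w)$. If $\{s_2:h>t\}$ has measure greater than $y$, then $s_1\in U_{t,y/B}$. Consequently
$$|\{h>t\}|\le\int_0^1\min\Big\{1,\frac{B^2T}{t^2y}\Big\}dy\le\int_0^1\Big(\frac{B^2T}{t^2y}\Big)^{3/4}dy=4(B^2T)^{3/4}t^{-3/2}.$$
Fix $t_0>0$, and put $r_1=\min\{|r|,t_0+\sup|f|\}$ and $r_2=|r|-r_1$. On the cell we have $r_2\le(h-t_0)_+$. Integration over $t>t_0$ gives
$$S[r_2]\le8\gamma(B^2T)^{3/4}t_0^{-1/2}\qquad\text{for all }S\notin\mathfrak B_v. \tag{4.5}$$

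*Step 3: the bounded terms.* By (O2), the functions $\mathbf 1_\Omega r_1^2$ and $(v-g)^2$ obey the uniform law of large numbers at i.i.d. points. Let $z_i=x_i+\Xi_is^{(i)}$, with independent $s^{(i)}$ uniform in $[0,1]^2$. The $z_i$ are i.i.d., and $S_i[r_1^2]$ is the conditional expectation of $\gamma(\mathbf 1_\Omega r_1^2)(z_i)$ given $S_i$. Jensen's inequality transfers the uniform law from the points $z_i$ to the cells $S_i$. Hence
$$\langle r_1^2\rangle+\|v-g\|_\Gamma^2\le\mathcal J_2^M(v)+o(1). \tag{4.6}$$

Insert (4.4)–(4.6) into Proposition 3.2. Letting $M\to\infty$ and then $t_0\to\infty$ proves (4.3).

As in Theorem 4.2, it follows that $\limsup_M\mathbb E\|u_n^M-u^*\|^2\le32K^2\inf_{\mathfrak N_n}\mathcal J$. Tanh networks with one hidden layer are dense in $C^2(\overline\Omega)$ (Hornik, 1991), and additional layers can approximate the identity. Approximate $\operatorname{artanh}(u_j/G)$ using $L-1$ hidden layers, and apply $G\tanh$. Assumption 2.1 then shows that $\inf_{\mathfrak N_n}\mathcal J\to0$. ∎

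**Remark 4.6.** The proof of (4.3) also applies to a bounded $C^2$ spline activation with finitely many knots. Take one hidden layer, a convex polytope $\Omega$, and polynomial $a_\alpha$ and $f$ of fixed degree. The part of a cell inside $\Omega$ then splits into $O(n^2)$ polygons on which the residual is a polynomial. The loss can be evaluated exactly, with an operation count bounded independently of the weights.

## 5. Cells of Any Dimension and Equations of Any Order

Besides the operators of Section 2, we now consider
$$Av=\sum_{|\alpha|\le m}\partial^\alpha\big[\Phi_\alpha(x,v)\big],\qquad m\ge1, \tag{5.1}$$
with smooth $\Phi_\alpha$. This form includes all linear operators with smooth coefficients, as well as nonlinear conservation laws. In this section $0\le k\le m$. Constants $C$ may depend on the problem, on $G$ and on the law of the cells, but not on $\mathfrak N$, $\Lambda$, $M$ or $t$.

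### 5.1 Error estimates

Lemma 3.1 provides $k/2$ derivatives in $L^2$. We exchange them for $k$ derivatives in $L^1$, at a logarithmic cost.

**Lemma 5.1.** Let $F$ and $\delta$ be as in Lemma 3.1, and let $\Lambda\ge3$. There are a smooth $\eta:\mathbb R^d\to[0,1]$ and a set $E$ such that $F\le1/2$ on $\{\eta>0\}\setminus E$, and
$$|E|\le C\Lambda^{-k}\delta,\qquad\sum_{|\alpha|\le k}\int|\partial^\alpha(1-\eta)|\le C(\log\Lambda)^{2k+3}\delta,\qquad|\nabla\eta|\le C\Lambda(\log\Lambda)^2 .$$
For $k=0$ one may take $\eta=1$.

*Proof.* For $k=0$, take $E=\{F>1/2\}$. Now let $k\ge1$. Let $\mathcal G_j$ be convolution with the Gaussian of covariance $4^{-j}I$, and let $\Pi_j=I-(I-\mathcal G_j)^k$. The multiplier of $I-\Pi_j$ is at most $\min\{1,2^{-j}|\omega|\}^{2k}$. By (3.2),
$$\int|F-\Pi_jF|^2\le C2^{-jk}\delta .$$
Put $F_0=\Pi_0F$ and $F_j=\Pi_jF-\Pi_{j-1}F$ for $j\ge1$. The last bound and $0\le F\le1$ give
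$$\int F_j^2\le C2^{-jk}\delta,\qquad|\partial^\alpha F_j|\le C2^{j|\alpha|}\quad(|\alpha|\le k).$$

Let $J=\lceil\log_2\Lambda\rceil$ and $\lambda=4(J+1)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define
$$\eta=\prod_{j=0}^J\chi(\lambda F_j),\qquad E=\{|F-\Pi_JF|>\tfrac14\},\qquad E_j=\{|\lambda F_j|>\tfrac12\}.$$
Where $\eta>0$, we have $|\Pi_JF|\le\sum_j|F_j|\le1/4$. Hence $F\le1/2$ on $\{\eta>0\}\setminus E$. Chebyshev's inequality gives $|E|\le C\Lambda^{-k}\delta$ and $|E_j|\le C\lambda^22^{-jk}\delta$.

A derivative of order $1\le i\le k$ of $\chi(\lambda F_j)$ is bounded by $C(\lambda2^j)^i\mathbf 1_{E_j}$. This gives the bound on $\nabla\eta$. For $|\alpha|\le k$, the product rule produces at most $\lambda^k$ terms. Bounding each by means of the largest index $j$ that is differentiated, and using $1-\eta\le\sum_j\mathbf 1_{E_j}$ when $\alpha=0$, we get
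$$|\partial^\alpha(1-\eta)|\le C\lambda^{2k}\sum_{j=0}^J2^{jk}\mathbf 1_{E_j}.$$
The integral of the right side is at most $C\lambda^{2k+3}\delta$. ∎

**Theorem 5.2 (Error estimates for discrete RM on $k$-cells).** Let $f$ be bounded, and let $\mathfrak N$ have resolution $\Lambda$ and entropy $H$. For $t>0$ put
$$\mathcal R(v)=\mathcal J_k^M(v)+\Lambda^{m-k}(\log\Lambda)^{2k+5}\,\frac{H+t+1}M .$$
Each of the following holds for all $v\in\mathfrak N$ simultaneously, with probability at least $1-2e^{-t}$.

(a) If $A$ has the form (5.1), then for all $\varphi\in C_c^\infty(\Omega)$,
$$|\langle\varphi\,(Av-f)\rangle|\le C\|\varphi\|_{C^k}\big(\mathcal R(v)^{1/2}+\mathcal R(v)\big).$$

(b) If problem (2.1) satisfies Assumptions 2.1 and 2.2 and $k\le1$, then $\|v-u^*\|^2\le C\,\mathcal R(v)$.

*Proof.* Let $T=\Lambda^{m-k}(\log\Lambda)^{2k+5}$ and fix $v$. Apply Lemmas 3.1 and 5.1 to $\mathfrak B=\{S:S[r^2]>T\}$. By (3.1),
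$$Q:=\mathbb E\min\{S[r^2],T\}=\langle(1-F)r^2\rangle+T\delta .$$
Since $|r|\le C\Lambda^m$, it follows that
$$\langle\eta r^2\mathbf 1_{E^c}\rangle\le2Q,\qquad\langle|r|\mathbf 1_E\rangle\le C\Lambda^{m-k}\delta\le CQ. \tag{5.2}$$

For (a), the bounds (5.2) give $|\langle\varphi\eta r\rangle|\le C\|\varphi\|_\infty(Q^{1/2}+Q)$. In each term of $\langle\varphi(1-\eta)Av\rangle$, move $\min\{k,|\alpha|\}$ derivatives onto $\varphi(1-\eta)$. At most $m-k$ derivatives remain on $\Phi_\alpha(x,v)$, and the chain rule bounds that factor by $C\Lambda^{m-k}$. By Lemma 5.1 and the boundedness of $f$,
$$|\langle\varphi(1-\eta)r\rangle|\le C\|\varphi\|_{C^k}T\delta.$$
Thus $|\langle\varphi r\rangle|\le C\|\varphi\|_{C^k}(Q^{1/2}+Q)$.

For (b), use this $\eta$ in (2.2). By (5.2), the first term on the right is at most $\frac12\langle\eta^2e^2\rangle+CQ$. The second term vanishes if $k=0$. If $k=1$, then
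$$\langle|\nabla\eta|\rangle\le C(\log\Lambda)^5\delta,\qquad\langle|\nabla\eta|^2\rangle\le C\Lambda(\log\Lambda)^7\delta,$$
so that term is at most $CT\delta$ for both $m=1$ and $m=2$. Since $\|e\|^2\le\langle\eta^2e^2\rangle+8G^2\langle1-\eta\rangle$, we obtain $\|e\|^2\le C(Q+\|v-g\|_\Gamma^2)$.

Finally, apply these bounds on $\mathfrak N'$. Estimate $Q$, and in (b) the boundary term, by Lemma 4.1 and a union bound. Then pass to $\mathfrak N$ by (2.3), exactly as in Theorem 4.2. ∎

Part (a) is a theorem of Lax–Wendroff type. If its estimate holds along a sequence with $\mathcal R(v_j)\to0$ and $v_j\to u$ almost everywhere, then $Au=f$ in the sense of distributions. When $k=m$, the resolution enters only through its logarithm.

Part (b) with $k=0$ and $m=2$ concerns the ordinary PINN. It requires about $\Lambda^2H$ points. With the residual bound $C\Lambda^2$, the probability estimate in Section 4.2 of Shin et al. (2023) requires $M\gg\Lambda^8$.

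### 5.2 Counterexamples

We use the following observation. For $k\le m\le d$, a random $k$-cell meets the $\epsilon$-neighborhood of an affine subspace of codimension $m$ with probability $O(\epsilon^{m-k})$. Indeed, given $\Xi$, the projection of $x$ onto the normal space must lie within $\epsilon$ of a bounded parallelepiped of dimension at most $k$.

**Example 5.3 (Every order).** Let $k<m\le d$, $\Omega=(-\frac12,\frac12)^d$, $A=\partial_1\cdots\partial_m$ and $f=0$. The product of neurons $v=\prod_{i\le m}\tanh(\Lambda x_i)$ is bounded by $1$ and has resolution $O(\Lambda)$. We have $|Av|\le4\Lambda^{-m}$ unless $|x_i|\le m\Lambda^{-1}\log\Lambda$ for all $i\le m$. Hence the interior loss tends to zero in probability as $\Lambda\to\infty$, provided $M=o((\Lambda/\log\Lambda)^{m-k})$. However, $Av$ converges weakly to $2^m$ times the surface measure of $\{x_1=\dots=x_m=0\}$. The exponent $m-k$ in Theorem 5.2(a) cannot be lowered.

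Ellipticity does not improve the exponent, even for small feed-forward networks.

**Theorem 5.4 (Failure on points and segments).** Let $d\ge2$, $\Omega=(-\frac12,\frac12)^d$, $A=-\Delta$, $f=0$ and $G=4$. Let $\sigma$ be the normalized surface measure of $\partial\Omega$, and let $g$ be the trace of
$$U(x)=-\log\max\Big\{\sqrt{x_1^2+x_2^2},\,\tfrac12\Big\}.$$
There are networks $v_N\in\mathfrak N(L,n,W)$, with $L,n,\log W=O(N^3)$ and resolution $\Lambda_N=CN2^N$, such that $v_N\to U\ne u^*$ in $L^2(\Omega)$. Nevertheless, for $k\in\{0,1\}$,
$$\mathcal J_k^{M_N}(v_N)\to0\ \text{ in probability whenever }\ M_N\le\Lambda_N^{2-k}(\log\Lambda_N)^{-4}.$$

The proof is given in Appendix A. The networks of this size and resolution form a class whose entropy is polynomial in $N$ and $\log M$. So Theorem 5.2(b) is sharp up to logarithms. Exponentially many points or segments miss the error of $v_N$, whereas by Theorem 4.2 polynomially many parallelograms detect it.

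## 6. Conclusion and Discussions

For networks with bounded output, the need for compatibility is governed by the difference between the order of the equation and the dimension of the collocation sets. Each missing dimension costs one power of the resolution. For the second-order problems considered here, parallelograms are the lowest-dimensional cells whose number does not depend on the resolution. On them, stability and existence are enough for convergence.

Three questions remain open: the cost of adaptive quadrature on a cell for deep networks, an explicit rate in Theorem 4.5, and the treatment of boundary operators that contain derivatives.

## Appendix A. Proof of Theorem 5.4

The function $U$ is constant near the origin but not on all of $\Omega$. It is therefore not harmonic, and $U\neq u^*$.

Let $N$ be large. Write $z=x_1+ix_2$, $\zeta=z^N-2^{-N}$, $\tau=|\zeta|^2$ and $Q=16^N$. On $\overline\Omega$ we have $0\le\tau\le1/2$. Define
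$$w_N=\frac1{2N}\sum_{j=0}^{4N-1}\log\big(1+(1-\tau)^{2^j}\big)=-\frac1N\log|\zeta|+\frac1{2N}\log\big(1-(1-\tau)^Q\big). \tag{A.1}$$
The second form holds for $\zeta\ne0$, because $\prod_{j<4N}(1+y^{2^j})=(1-y^Q)/(1-y)$.

*Limit.* The first form gives $0\le w_N\le2\log2$. If $|z|\ne1/2$, then $|\zeta|^{1/N}\to\max\{|z|,1/2\}$ and $Q\tau\to\infty$, so $w_N\to U$. By bounded convergence, $\|w_N-U\|+\|w_N-g\|_\Gamma\to0$. In particular, the discrete boundary loss tends to zero in mean.

*Interior loss.* Where $|\zeta|\ge N4^{-N}$, the first term on the right of (A.1) is harmonic and $Q\tau\ge N^2$. There $|\Delta w_N|\le CN^2Q^2e^{-N^2}\to0$. Elsewhere $|(2z)^N-1|<N2^{-N}$. Taking $N$-th roots shows that $z$ then lies within $2^{-N}$ of one of the $N$ zeros of $\zeta$. The probability that some sampled cell meets one of these $N$ tubes is at most
$$CM_NN2^{-(2-k)N}=O(1/N).$$

*Resolution.* For $i=1,2$, the $i$-th $\tau$-derivative of the sum in (A.1) is bounded by
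$$C\sum_{j<4N}2^{ji}e^{-2^j\tau}\le C\min\{Q,1/\tau\}^i.$$
Its $i$-th derivatives with respect to $\zeta\in\mathbb R^2$ are thus at most $C\kappa^i$, where $\kappa=\min\{4^N,1/|\zeta|\}$.

If $|z|^N\ge2^{1-N}$, then $|z|\ge1/2$ and $|\zeta|\ge|z|^N/2$, so the $z$-derivatives of $\zeta$ satisfy $\kappa|\zeta^{(i)}|\le8N^i$. Otherwise $|z|^{N-i}\le8\cdot2^{-N}$, so $\kappa|\zeta^{(i)}|\le8N^i2^N$. The chain rule gives $|\partial^\alpha w_N|\le(CN2^N)^{|\alpha|}$ for $|\alpha|=1,2$.

*Realization by a network.* Work in the complex neighborhood of $\overline\Omega$ of radius $\rho=32^{-N}$, regarding $\tau$ as a polynomial in $x_1,x_2$. In this neighborhood each $(1-\tau)^{2^j}$ lies within $O(N\rho Q)=o(1)$ of $[0,1]$, and $|w_N/4|\le1/2$.

Replace $\log(1+y)$ by its Taylor polynomial of degree $N^2$ at $y=1/2$, and replace artanh by its Taylor polynomial of degree $N^2$ at $0$. The resulting polynomial is within $O(2^{-N^2})$ of $\operatorname{artanh}(w_N/4)$. With repeated squaring, it is computed by $s=O(N^3)$ additions and multiplications. All constants and intermediate values are bounded by an absolute constant.

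Use one hidden layer for each operation. Stored values are carried by $\tanh(hy)/h$. Products are reduced to squares by polarization, and squares are replaced by the standard quotient (see De Ryck et al., 2021)
$$\frac{\tanh(1+hy)-2\tanh(1)+\tanh(1-hy)}{h^2\tanh''(1)} .$$
Both replacements have error $O(h^2)$ for bounded complex $y$. Each layer multiplies earlier errors by at most a constant. The choice $h=e^{-CN^3}$ therefore gives a total error of at most $2^{-N^2}$, with $L,n,\log W=O(N^3)$.

Apply $4\tanh$ to the result and call the network $v_N$. Then $|v_N-w_N|=O(2^{-N^2})$ in the complex neighborhood. By Cauchy's estimates,
$$\|v_N-w_N\|_{C^2(\overline\Omega)}=O(2^{-N^2}\rho^{-2})\to0.$$
All the properties above thus pass to $v_N$. ∎

## Appendix B. Examples and Verification of the Assumptions

Let $Ae=-\operatorname{div}(a\nabla e)+b\cdot\nabla e+ce$, where $a\in C^1(\overline\Omega)$ is symmetric and positive semidefinite, and $b,c$ are bounded. Take $m=1$ if $a=0$ and $m=2$ otherwise. Let $\nu$ be the outer normal.

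**Proposition B.1.** Let $\psi\ge0$ be Lipschitz with $\psi a\nu=0$ on $\partial\Omega$, and put $q=a\nabla\psi+\psi b$. Suppose that $\psi$, $|q|$ and $\psi|a|$ are bounded by $K\ge1$, and that
$$\langle w\rangle\le\langle q\cdot\nabla w+2c\psi w\rangle+K\int_\Gamma w\,d\sigma\quad\text{for all Lipschitz }w\ge0. \tag{B.1}$$
Then Assumption 2.2 holds.

*Proof.* Multiply $Ae$ by $2\eta^2\psi e$ and integrate by parts. The boundary term vanishes, so
$$2\langle\eta^2\psi eAe\rangle=\big\langle2\eta^2\psi\,a\nabla e\cdot\nabla e+4\eta\psi e\,a\nabla e\cdot\nabla\eta+2\eta^2e\,q\cdot\nabla e+2c\psi\eta^2e^2\big\rangle .$$
Since $a$ is positive semidefinite, the first two terms on the right sum to at least $-2\psi e^2a\nabla\eta\cdot\nabla\eta$. With $w=\eta^2e^2$, the last two sum to $q\cdot\nabla w+2c\psi w-2\eta e^2q\cdot\nabla\eta$. Now apply (B.1). ∎

### B.1 Elliptic problems

Let $A=-\Delta$, let $\Omega$ be as in Example 4.3, and let $\sigma$ be the normalized surface measure of $\partial\Omega$. The distance $\varrho$ to the boundary is concave, and $|\nabla\varrho|=1$ almost everywhere. Take $\psi=R\varrho-\varrho^2/2$. If $w\ge0$ vanishes on $\partial\Omega$, concavity gives
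$$\int\nabla\psi\cdot\nabla w=\int\nabla\varrho\cdot\nabla\big((R-\varrho)w\big)+\int w\ge\int w .$$
For general $w\ge0$, apply this to $w\min\{1,\varrho/\epsilon\}$ and let $\epsilon\to0$. The result is
$$\int_\Omega w\le\int_\Omega\nabla\psi\cdot\nabla w+R\int_{\partial\Omega}w.$$
Since $r_0|\partial\Omega|\le\int_{\partial\Omega}x\cdot\nu=d|\Omega|$, Proposition B.1 applies with $K=R^2d/r_0$.

If $f$ is bounded and $g$ is continuous, then $u^*\in C(\overline\Omega)$. Mollifying $u^*(\lambda x)$ and letting $\lambda\uparrow1$ verifies Assumption 2.1 for any $G\ge1$ with $G>\max|u^*|$.

For a uniformly elliptic operator with smooth coefficients and $c\ge0$ on a smooth domain, let $\psi$ solve $(A+c)^*\psi=1$ with zero boundary values. By the maximum principle $(A+c)^{-1}$ preserves positivity, and hence so does its adjoint. Thus $\psi\ge0$, and (B.1) follows by integration by parts.

### B.2 The heat equation

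Let $A=\partial_t-\Delta_x$ on $\Omega_0\times(0,1)$, with $\Omega_0$ convex as above. Let $\sigma$ be the average of the uniform probability measures on the lateral and initial boundaries. Use the same $\psi(x)$. The additional term in (B.1) satisfies
$$\int_0^1\!\!\int_{\Omega_0}\psi\,\partial_tw\ge-\int_{\Omega_0}\psi\,w(\cdot,0).$$
Hence Proposition B.1 applies with $K=2R^2d/r_0$.

### B.3 Advection-reaction problems

Let $a=0$, let $b$ be Lipschitz, and suppose $2c-\operatorname{div}b\ge2\mu_0>0$. Let $\sigma$ be the normalized surface measure of the inflow boundary $\Gamma=\{b\cdot\nu<0\}$. With $\psi=1/(2\mu_0)$, the divergence theorem gives (B.1).

In all these examples, Assumption 2.1 holds in particular when $u^*\in C^2(\overline\Omega)$.
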